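# Loop-corrected belief propagation with elongated regions for the square-lattice Ising model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loop-corrected belief propagation passes messages between regions of a lattice, and each message remembers some of the regions already deleted. Zhou and Zheng, who introduced it, left open how it performs when the regions grow in one direction only. We answer this for the critical point of the zero-field square-lattice Ising ferromagnet. For an aligned tiling by $a\times b$ rectangles with $a\ge b$, the predicted critical inverse temperature is at most $\beta_c-c/b$, where $c>0$ is an absolute constant. This holds for every length $a$ and every memory rule, unlimited memory included, so one-dimensional growth of aligned regions never approaches the exact value. The order $1/b$ is attained by every rule that excludes loops of at most four regions. We also give two ways around the bound. With such a rule, suitably staggered $a\times1$ regions have error $O(a^{-1/2})$. Ordinary region belief propagation, with the input from the layer below discarded, has threshold exactly $\beta_c$ for all $a$ and $b$.

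## 1 Introduction

Belief propagation (BP) solves a spin model exactly on a tree. On a lattice, influence travels around short loops and returns to its source, and BP predicts ferromagnetic order at too high a temperature. One remedy is to group the spins into regions, treat each region exactly, and pass messages between regions [2, 3].

Zhou and Zheng [1] added a second remedy. In their loop-corrected BP (LC-BP), a message remembers up to $C$ deleted regions and accepts no input from them. For the square-lattice Ising model with $n\times n$ regions, they found numerically that the predicted critical point improves with both $n$ and $C$. They also recalled that the cluster variation method performs well when its largest cluster grows in only one direction [4, 5], and they left the corresponding study of LC-BP open.

Here we show that, for aligned rectangles, the accuracy of the critical point is limited by the shorter side of a region. Neither the longer side nor the memory can remove an error of order one over the shorter side. For long regions the cause is the seam where their short sides meet, which orders before the bulk does.

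We then show how the limit can be avoided. Staggering the regions removes the seam, and one-dimensional growth converges with memory $C=3$. Discarding one of the four directions of input gives the exact critical point at every region size. The precise statements are Theorems 1–3 in Section 3.

We end this section with the earlier work closest to ours. For single-site regions, our bound reduces to the known fact that the connective constant of the square lattice exceeds $1+\sqrt2$; see Fisher [6] for the link between self-avoiding walks and Ising critical points. We know of no published bound of this kind for larger regions. For single sites, the exactness of our directed scheme is the classical coincidence between partially directed walks and Onsager's solution [7, 8]. A different mean-field construction with an exact critical point is due to Lipowski and Suzuki [9]. Recent rigorous results on cluster corrections to BP [10] concern another scheme and assume that loop contributions decay.

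Our main tool is a sum rule of the type obtained from Smirnov's observables [11–13]. The Kac–Ward representation and norm bound behind it are due to Lis [14]. The concatenation of bridges follows Kesten [15].

## 2 The lattice spin system and its regions

Each vertex $v$ of $\mathbb Z^2$ carries a spin $\sigma_v=\pm1$, and the energy is $-\sum\sigma_u\sigma_v$, summed over edges. At inverse temperature $\beta$ put

$$t=\tanh\beta,\qquad \kappa=\frac{t}{1-t},\qquad \lambda=\frac{1-t}{t(1+t)} .\tag{1}$$

The critical point is $\beta_c=\frac12\ln(1+\sqrt2)$, with $t_c=\sqrt2-1$. We have $\lambda>1$ for $\beta<\beta_c$ and $\lambda<1$ for $\beta>\beta_c$.

We use the same model on other graphs. We write $\langle\cdot\rangle_G$ for the free state of a finite graph, and $\langle\cdot\rangle^+_G$ for the plus state of a locally finite one. By the Griffiths inequalities, correlations and magnetizations increase when the graph or $\beta$ increases. The GHS inequality [16] says that the magnetization is concave in nonnegative fields. Hence, for a finite induced subgraph $G$ of $G'$ containing a vertex $o$,

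$$\langle\sigma_o\rangle^+_{G'}\le\beta\sum_{\text{edges }uv:\ u\in G,\ v\notin G}\langle\sigma_o\sigma_u\rangle_G .\tag{2}$$

Let $\mathbb P_G$ be the free random-cluster measure with cluster weight 2 and $p=1-e^{-2\beta}$. It satisfies the FKG inequality, it increases with $G$ and $\beta$, and $\langle\sigma_u\sigma_v\rangle_G=\mathbb P_G(u\leftrightarrow v)$ [17].

The *regions* are the translates of a rectangle, $a$ vertices wide and $b$ vertices high, by the integer combinations of $(a,0)$ and $(s,b)$. The tiling is *aligned* if $s=0$. A horizontal row of regions is a *layer*. Two regions are neighbours if an edge joins them, and $\partial\gamma$ is the set of neighbours of a region $\gamma$. A step between neighbours is called N or S if it goes up or down one layer, and E or W otherwise.

The letters $c$ and $A$ denote positive constants that may change from line to line. They never depend on $a$, $b$ or the memory rule.

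## 3 The loop-corrected belief-propagation equation and its threshold

Let $\sigma_\gamma$ be the spins of $\gamma$, let $E_\gamma$ be their internal energy, and let $E_{\gamma\gamma'}$ be the interaction energy of two regions. A message $q_{\gamma\backslash\phi}$ is a distribution of $\sigma_\gamma$, where $\phi$ is a finite set of deleted regions. The equation of [1] is

$$q_{\gamma\backslash\phi}(\sigma_\gamma)\propto e^{-\beta E_\gamma}\prod_{\gamma'\in\partial\gamma\backslash\phi}\ \sum_{\sigma_{\gamma'}}e^{-\beta E_{\gamma\gamma'}}\,q_{\gamma'\backslash\phi'}(\sigma_{\gamma'}).\tag{3}$$

A *memory rule* assigns to each $(\gamma,\phi,\gamma')$ a set $\phi'$ with $\gamma\in\phi'\subseteq\phi\cup\{\gamma\}$. The choice $\phi'=\{\gamma\}$ is ordinary BP, and $\phi'=\phi\cup\{\gamma\}$ is unlimited memory. Marginals are computed from the *leading* messages, for which $\phi$ consists of a single neighbour $\gamma^-$.

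Substituting (3) into itself, starting from a leading message, generates a set of non-backtracking walks of regions from the *root* $\gamma$. For every rule, this set contains all self-avoiding walks from $\gamma$ that avoid $\gamma^-$.

Any set of non-backtracking walks from $\gamma$ that is closed under taking initial segments has an *unfolded graph*. Take one copy of the last region of each walk. Join it to the copy belonging to the walk one step shorter, using all the lattice edges between the two regions.

After $N$ parallel iterations from all-plus messages, a leading message is the root marginal of its unfolded graph, with the regions at depth $N$ frozen to $+1$. It therefore converges to the root marginal of the plus state. We say that the scheme *orders* if some leading message has a magnetized spin in this limit. If it does not order, monotonicity shows that all initializations give the same paramagnetic leading messages. The predicted critical point is

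$$\beta^*=\inf\{\beta:\text{the scheme orders}\}.$$

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every aligned tiling with $a\ge b\ge1$ and every memory rule,*

$$\beta^*\le\beta_c-c/b .$$

A rule has *no short loops* if none of its walks returns to a region within four steps. Keeping the last three deleted regions is such a rule on any tiling. On aligned tilings, so is the $C=2$ rule of [1], which keeps the region that would close a plaquette.

**Theorem 2.** *There is an absolute constant $A$ such that every rule with no short loops satisfies the following.*

*(i) For aligned tilings with $a\ge b$, we have $\beta^*\ge\beta_c-A/b$.*

*(ii) For $b=1$ and $s=\lfloor\sqrt a\rfloor$, we have $\beta_c-A/\sqrt a\le\beta^*\le\beta_c$.*

*Directed BP* is ordinary BP with the neighbours in the layer below omitted from the product in (3). It is not a memory rule, because it discards regions that were never visited. Its walks are the *directed* walks, meaning the non-backtracking walks with no S step. These are self-avoiding.

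**Theorem 3.** *For all $a$, $b$ and $s$, directed BP has $\beta^*=\beta_c$.*

We prove Theorem 3 first, since the other proofs build on it.

## 4 Correlations on an unfolded graph

A *stub* of a finite unfolded graph is a vertex together with a lattice direction in which that vertex has no edge. Suppose that $o$ has a south stub, and measure the height $y(v)$ of vertices from $o$. Let $e$ be another stub, at the vertex $v_e$. Its *winding* $W_e$ is the total angle turned by a self-avoiding path that enters through the south stub of $o$ and leaves through $e$. Any such path may be used.

**Lemma 1.** *Let $G$ be a finite unfolded graph.*

*(i) If $t<t_c$, and $u\ne v$ both have stubs and are at graph distance $d$, then*

$$\langle\sigma_u\sigma_v\rangle_G\le\frac{(t/t_c)^d}{t_c-t}.\tag{4}$$

*(ii) Define $w(0)=1$, $w(\pm\pi/2)=\kappa$, $w(\pm\pi)=0$ and $w(W+2\pi)=-w(W)$. For every $\beta>0$,*

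$$\sum_e w(W_e)\,\lambda^{y(v_e)}\langle\sigma_o\sigma_{v_e}\rangle_G=1+2\kappa .\tag{5}$$

The proof is in Appendix A. South stubs do not contribute to (5), and stubs of winding $\pm3\pi/2$ contribute negatively.

We also need a criterion for order. Let $\mathbb H$ be the unfolded graph of all self-avoiding walks that never go below the layer of the root, and fix $o$ on the bottom side of the root. For every rule, $\mathbb H$ lies in the unfolded graph of a leading message with $\gamma^-$ below $\gamma$. So every rule orders as soon as $\langle\sigma_o\rangle^+_{\mathbb H}>0$.

A *bridge* is a walk of $\mathbb H$, of positive length, whose last region lies in a higher layer than all its other regions. Appending translated walks of $\mathbb H$ to a bridge $\omega$ gives a copy of $\mathbb H$ inside itself, the *branch* $\omega\mathbb H$. Write $o_\omega$ and $\omega G$ for the copies in this branch of $o$ and of a subgraph $G$.

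A family $\Omega$ of bridges is *prefix-free* if no member extends another. Its branches are then disjoint, and the family $\Omega^k$ of $k$-fold concatenations is again a prefix-free family of bridges.

**Lemma 2.** *Let $\Omega$ be a finite prefix-free family of bridges. Let $G\ni o$ be a finite subgraph of $\mathbb H$ that meets each $\omega\mathbb H$, $\omega\in\Omega$, exactly in $o_\omega$. If $\sum_{\omega\in\Omega}\langle\sigma_o\sigma_{o_\omega}\rangle_G>1$, then $o$ is magnetized in the plus state of $\bigcup_{k\ge0}\bigcup_{\omega\in\Omega^k}\omega G$.*

*Proof.* The copies of $G$ are joined at cut vertices. Let $m_k$ be the mean of $\sigma_o$ when the spins at $o_\omega$, $\omega\in\Omega^k$, are frozen to $+1$. Then $m_0=1$ and $m_{k+1}=f(m_k)$, where $f(x)$ is the mean of $\sigma_o$ in $G$ with field $\operatorname{artanh}x$ at each $o_\omega$.

The function $f$ is increasing, with $f(0)=0$ and $f'(0)>1$. Hence $f(x_0)\ge x_0$ for some $x_0\in(0,1)$, and $m_k\ge x_0$ for all $k$. ∎

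## 5 Directed belief propagation

*Proof of Theorem 3.* Let $P_{k,N}$ be the unfolded graph of the directed walks that stay in the first $k$ layers and take at most $N$ horizontal steps in each. Every stub that does not point south can be reached from $o$ without moving south. Its winding is therefore $0$ or $\pm\pi/2$.

The north stubs lie on the top side of layer $k$, at height $kb-1$. Let $Y_{k,N}$ be the sum of $\langle\sigma_o\sigma_v\rangle_{P_{k,N}}$ over their vertices.

The horizontal stubs lie at the ends of runs of $N$ horizontal steps. For fixed $k$, their number is polynomial in $N$. Each is separated from $o$ by $N$ disjoint cuts of $b$ edges. Under the random-cluster measure, a cut is entirely closed with conditional probability at least $e^{-2\beta b}$. So each horizontal stub has correlation at most $(1-e^{-2\beta b})^N$ with $o$, and their total tends to zero.

Since $t\lambda(1+2\kappa)=1$, the sum rule (5) gives

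$$\lim_{N\to\infty}Y_{k,N}=t^{-1}\lambda^{-kb}.\tag{6}$$

Suppose that $\beta<\beta_c$. Apply (2) to $P_{k,N}$ inside the unfolded graph of all directed walks, and let $N\to\infty$ and then $k\to\infty$. This gives $\langle\sigma_o\rangle^+=0$. All other spins are unmagnetized too, because $\langle\sigma_o\rangle^+\ge\langle\sigma_o\sigma_v\rangle^+\langle\sigma_v\rangle^+$. Every directed message unfolds to a subgraph of this graph, so the scheme does not order.

Suppose that $\beta>\beta_c$. Exactly one translate of $o$ lies immediately above the top side of any given region. Extend each walk of $P_{k,N}$ that ends in layer $k$ by the N step to the region containing that translate. The resulting bridges form a prefix-free family $\Omega$.

Let $G$ be $P_{k,N}$ together with the vertical edge leading to each $o_\omega$. For $v$ on the top side of the preceding region, Griffiths' inequality gives $\langle\sigma_o\sigma_{o_\omega}\rangle_G\ge t^a\langle\sigma_o\sigma_v\rangle_G$. Thus

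$$\sum_{\omega\in\Omega}\langle\sigma_o\sigma_{o_\omega}\rangle_G\ge t^aY_{k,N}/a .$$

By (6), this exceeds 1 for suitable $k$ and $N$. Lemma 2 applies, and the graph it produces uses only directed walks. ∎

Directed walks belong to $\mathbb H$. We have therefore also shown that

$$\beta^*\le\beta_c\quad\text{for all }a,b,s\text{ and every memory rule.}\tag{7}$$

## 6 Loop-corrected belief propagation with aligned regions

Directed walks are exactly critical at $\beta_c$. To prove Theorem 1, we show that the self-avoiding walks with S steps add a definite amount, uniformly in $a$ and $b$.

### 6.1 Cells

We divide $\mathbb H$ into *cells* of aspect ratio at most $M$, in one of two ways.

* If $a\le Mb$, the cells can be the regions themselves.
* For long regions, keep only the walks in the column of the root and the column to its right. The line between these columns is the *seam*. Cut each region into $b\times b$ cells, starting at the seam and discarding any remainder. Here $M=1$, and we use only bridges that end in the column of the root.

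A *cell graph* is the subgraph of $\mathbb H$ induced by a finite connected set of cells. Distances between cells count steps between adjacent cells. A side of a cell is *free* in $G$ if no edge of $G$ crosses it.

From now on $o$ is the midpoint of the bottom side of the root cell. For long regions, this is the cell of the root region next to the seam. For a side $I$, put

$$S_G(I)=\sum_{v\in I}\langle\sigma_o\sigma_v\rangle_G .$$

Let $\mathcal I(r)$ be the interval $[\max(0.4,\beta_c-1/r),\beta_c]$. The next two lemmas are proved in Appendix B.

**Lemma 3.** *Let $\beta\in\mathcal I(b)$, and let $G_1\subseteq G$ be cell graphs containing $o$. Let $I$ be a free side of $G_1$ other than the bottom of the root cell. There is $c_{L,M}>0$, depending only on $L$ and $M$, with the following properties.*

*(i) If $I'$ is a side of a cell within distance $L$ in $G$ of the cell of $I$, then $S_G(I')\ge c_{L,M}\,S_{G_1}(I)$.*

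*(ii) Let $G_2\subseteq G$ be a cell graph. Let $o'$ be the midpoint of one of its free sides, and let $v$ lie on another. If the cell of $o'$ is within distance $L$ in $G$ of the cell of $I$, then*

$$\langle\sigma_o\sigma_v\rangle_G\ge c_{L,M}\,S_{G_1}(I)\,\langle\sigma_{o'}\sigma_v\rangle_{G_2}.$$

**Lemma 4.** *Let $r\ge400$ and $\beta\in\mathcal I(r)$. Let a finite graph $G\ni o$ contain, as an induced subgraph, a lattice rectangle $Q$ of width $r$ and height between $2r$ and $3r$. Suppose that all edges leaving $Q$ start on one vertical side, below its top $r$ vertices. Suppose also that $o$ is outside $Q$ or within $r/2$ of the bottom end of that side.*

*Then the sum of $\langle\sigma_o\sigma_v\rangle_G$ over the top side and the opposite vertical side of $Q$ is at most $A$ times its sum over those $r$ vertices.*

Lemma 3 turns one sufficiently large sum of correlations into order. Given a family $\Omega$, call a cell *early* if it lies in no branch $\omega\mathbb H$ with $\omega\in\Omega$. Let $u_\omega$ be the vertex immediately below $o_\omega$.

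**Lemma 5.** *Let $\beta\in\mathcal I(b)$, and let $\Omega$ be a finite prefix-free family of bridges. For each $\omega\in\Omega$, let $G_\omega\ni o$ be a cell graph of early cells, with a free side $I_\omega$ other than the bottom of the root cell. Suppose that a chain of at most seven early cells runs from the cell of $I_\omega$ to the cell of $u_\omega$. If*

$$\sum_{\omega\in\Omega}S_{G_\omega}(I_\omega)\ge\Lambda_M:=2/c_{7,M},$$

*then every memory rule orders.*

*Proof.* Let $G^1$ be the cell graph formed by all the $G_\omega$ and all the chains. Let $G^{k+1}$ be the cell graph formed by $G^1$ and the copies $\omega G^k$, $\omega\in\Omega$. By induction, $G^k$ avoids the branches of $\Omega^k$. Put

$$V_k=\sum_{\omega\in\Omega^k}\langle\sigma_o\sigma_{u_\omega}\rangle_{G^k}.$$

Apply Lemma 3(ii) with $G_1=G_\omega$, $G_2=\omega G^k$ and $o'=o_\omega$, and sum. This gives $V_{k+1}\ge2V_k$. Since $V_1>0$, we have $tV_k>1$ for some $k$. Now apply Lemma 2 to $\Omega^k$ and to $G^k$ with the pendant edges $u_\omega o_\omega$ added. ∎

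In the rest of this section $\beta=\beta_c-\varepsilon/b$, where $\varepsilon\le0.04$ is an absolute constant, chosen last. Then $\frac12\le\kappa\le1$ and $1\le\lambda\le e^{5\varepsilon/b}$.

### 6.2 Long regions

For $j\ge0$, $K\ge512$ and $a\ge Kb$, we build a cell graph $T_{j,K}$ from rectangular *pieces*. Each piece lies along the seam and is $K$ cells wide.

The piece of generation 0 consists of $2K$ layers of the root column, numbered $1,\dots,2K$ from the root upwards.

A piece of generation less than $j$ has a child for each $h\in\{1,\dots,K\}$, entered by crossing the seam in its layer $h$. The child numbers its entrance layer 0 and consists of its layers $0,\dots,2K$. If $h\ge2$, it also contains its layer $-1$, which we call its *heel*.

All these walks are self-avoiding. Indeed, a heel is level with layer $h-1\ge1$ of the parent, while earlier visits to its column were no higher than layer 0 of the parent. The graph $T_{j,K}$ is also a finite unfolded graph for regions of size $Kb\times b$, so (5) applies to it.

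Three kinds of free sides face the seam.

| Sides | Position | Winding | Sum of $S_{T_{j,K}}(I)$ |
|---|---|---|---|
| exits | layers $1,\dots,K$ of generation $j$ | $\pm\pi/2$ | $X_{j,K}$ |
| upper sides | layers $K+1,\dots,2K$ of all pieces | $\pm\pi/2$ | $F_{j,K}$ |
| heel sides | layer $-1$ | $\pm3\pi/2$ | $D_{j,K}$ |

For example, a path that enters a piece heading east reaches its heel side by turning south and then west. The winding is $-3\pi/2$.

The other stubs either point south or lie on the top side or far side of a piece. The latter have winding $0$ or $\pm\pi/2$, and Lemma 4 bounds their total correlation with $o$ by $AF_{j,K}$.

All heights lie between $0$ and $(j+2)Kb$. Suppose that $\varepsilon\le 1/(10(j+2)K)$. Then $\beta\in\mathcal I(Kb)$ and $1\le\lambda^y\le2$. Moving the negative terms of (5) to the other side gives

$$1+\tfrac12D_{j,K}\le2X_{j,K}+A_1F_{j,K},\tag{8}$$

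with $A_1$ absolute.

Label a piece of generation $i$ by its sequence of crossing layers $(h_1,\dots,h_i)$. Label an exit by appending its own layer to the label of its piece.

For $i\le j-2$, the exit $(h_1,\dots,h_{i+1})$ of $T_{i,K}$ is five cells from the heel side of the piece $(h_1,\dots,h_{i+1},2)$. Distinct exits give distinct heels. By Lemma 3(i),

$$D_{j,K}\ge c_1\sum_{i=0}^{j-2}X_{i,K},\qquad c_1=c_{5,1}.\tag{9}$$

Next compare $T_{j,K}$ with the larger graph $T_{j,2K}$. Every old exit remains an exit. Consider the upper side in layer $h$ of the piece $(h_1,\dots,h_i)$, where $K<h\le 2K$. It is within $2j$ cells of the exit $(h_1,\dots,h_i,h,1,\dots,1)$ of $T_{j,2K}$. These exits are new and distinct. By Griffiths' inequality and Lemma 3(i),

$$X_{j,2K}\ge X_{j,K}+c_2F_{j,K},\qquad c_2=c_{2j,1}.\tag{10}$$

Fix an odd $j$ with $c_1(j-1)/16\ge\Lambda_1$. For each $K$ there are two possibilities.

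* Suppose that $A_1F_{j,K}\le\frac12$. For $i\le j$ we have $F_{i,K}\le F_{j,K}$, so (8) gives $X_{i,K}\ge\frac14$. Then (9) gives $D_{j,K}\ge c_1(j-1)/4$. Using (8) again, $X_{j,K}\ge D_{j,K}/4\ge\Lambda_1$.
* Otherwise, (10) gives $X_{j,2K}\ge X_{j,K}+c_2/(2A_1)$.

Start at $K=512$ and double $\lceil2A_1\Lambda_1/c_2\rceil$ times, reaching an absolute constant $K_0$. Since $X_{j,K}$ increases with $K$, we obtain

$$X_{j,K_0}\ge\Lambda_1\qquad\text{whenever }a\ge K_0b\text{ and }\varepsilon\le\frac1{10(j+2)K_0}.$$

For each exit of $T_{j,K_0}$, take the walk to its region, cross the seam once more, and take an N step. This is a bridge, and it ends in the root column because $j+1$ is even. Each such bridge ends one step after its $(j+1)$-th crossing, so the family is prefix-free and all cells of $T_{j,K_0}$ are early.

Lemma 5 now applies, with $G_\omega=T_{j,K_0}$ and with the exits as the sides $I_\omega$. Thus every rule orders when $a\ge K_0b$.

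### 6.3 Regions of bounded aspect ratio

Let $b\le a<K_0b$, and use the regions as cells, with $M=K_0$. Put $k_0=\lceil\Lambda_{K_0}\rceil$, and require also that $\varepsilon\le1/(10k_0)$. Then $\lambda^{k_0b}\le2<t^{-1}$. By (6), there is an $N$ with $Y_{k,N}\ge1$ for all $k\le k_0$. This $N$ may depend on $a$ and $b$.

For each $k\le k_0$ and each walk of $P_{k,N}$ ending in layer $k$, append the steps

$$\mathrm{N,\ N,\ E,\ S,\ E,\ N,\ N}.$$

The result is a bridge that ends three steps after its only S step. These bridges are distinct and prefix-free, and all cells of the graphs $P_{k,N}$ are early.

Take $G_\omega=P_{k,N}$, and let $I_\omega$ be the top side of the region where the appended steps begin. Then

$$\sum_\omega S_{G_\omega}(I_\omega)=\sum_{k=1}^{k_0}Y_{k,N}\ge\Lambda_{K_0},$$

and Lemma 5 applies again. So every rule orders at $\beta_c-\varepsilon/b$ for all $a\ge b$. This proves Theorem 1. ∎

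## 7 Rules with no short loops and staggered regions

*Proof of Theorem 2.* The upper bound in (ii) is (7). For the lower bounds, put $\ell=\lfloor b/3\rfloor$ in case (i) and $\ell=\lfloor s/6\rfloor$ in case (ii). If $\ell=0$, the claim holds once $A$ is large enough. Assume that $\ell\ge1$.

Consider a lattice box of side $3\ell$. Form the graph of the regions that meet it, with adjacency through edges of the box. This graph consists of a *core* of at most four regions, with paths hanging from it.

In case (i) this is clear, since the box meets at most four regions. In case (ii), call an edge between two regions of one layer a *joint*. Two joints differ by a vector $(ks+la,k)$. If $0<|k|<s/2$, then $s\le|k|s<a/2$. So distinct joints are at least $s/2$ apart in the maximum norm, and the box contains at most one. If it contains none, the graph is a path. Otherwise the core consists of the two regions at the joint and the regions just above and below it.

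A non-backtracking walk in such a graph takes its core steps consecutively. It is determined by those steps and its endpoints. If it has no return within four steps, it takes at most three core steps.

Let $G$ be the unfolded graph of a leading message, and let $o$ be a root vertex facing the deleted neighbour. We claim that, for an absolute constant $A_0$,

$$\#\{v:d_G(o,v)\le k\ell\}\le\ell^2A_0^k .\tag{11}$$

The graph $G$ lies in the unfolded graph $\mathbb U$ of all non-backtracking walks, which is a covering graph of $\mathbb Z^2$. Lift a lattice path to $\mathbb U$ from a given vertex. The end of the lift is determined by the endpoint of the path and by its walk of regions after all backtracks are erased.

Partition $\mathbb Z^2$ into squares of side $\ell$. For $v\in G$, define $\hat v\in\mathbb U$ by moving from $v$ left and then down to the corner of its square. A path in $G$ of length at most $k\ell$ from $o$ has checkpoints $v_0=o,v_1,\dots,v_k$, consecutive ones at most $\ell$ steps apart.

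The path $\hat v_i\to v_i\to v_{i+1}\to\hat v_{i+1}$ projects into one box of side $3\ell$. Erase the backtracks from its middle part. Its walk of regions then has four segments: the two connections to corners, an ascent in the tree of walks, and a descent. None of them has a return within four steps. The fully reduced walk therefore has at most twelve core steps.

There are nine choices for the next square. So $\hat v_{i+1}$ has at most $A_0$ possible values given $\hat v_i$. Finally, $v_k$ has at most $\ell^2$ possible values given $\hat v_k$. This proves (11).

If $A_0(t/t_c)^\ell<1$, then (11) shows that $\sum_v(t/t_c)^{d_G(o,v)}$ converges. Apply (2) and (4) to the part of $G$ at depth at most $N$. They bound $\langle\sigma_o\rangle^+_G$ by a constant times a tail of this series. Hence $\langle\sigma_o\rangle^+_G=0$, and as in Section 5 the scheme does not order.

It follows that $\tanh\beta^*\ge t_cA_0^{-1/\ell}$, which gives $\beta^*\ge\beta_c-A/\ell$. ∎

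## 8 Conclusion

For the square-lattice Ising model with aligned rectangular regions, every rule with no short loops has a threshold error of exact order $1/\min(a,b)$. Longer regions and more memory can improve it by at most a constant factor. In particular, the $C=2$ rule of [1] with $n\times n$ regions has error of order $1/n$. The exponent near $0.84$ and the limit above $\beta_c$ fitted there are finite-size effects.

The bound does not extend to staggered regions, which converge under one-dimensional growth, or to directed BP, whose threshold is exact.

All these statements concern the threshold. For long regions, the order found in Section 6.2 uses only spins within $K_0b$ of one seam, so estimates taken far from the seams may still be accurate. We do not claim that directed BP gives the exact magnetization. Our constants are not optimized, and the true rate for staggered regions remains open.

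## Appendix A: Proof of Lemma 1

For distinct stubs $e,e'$ at vertices $u,v$, let

$$\Gamma(e,e')=\sum t^k e^{i\theta/2}.$$

The sum runs over the non-backtracking walks on the vertices of $G$ that enter through $e$ and leave through $e'$. Here $k$ is the number of edges used and $\theta$ is the total angle turned.

**Convergence.** Put $\zeta=e^{i\pi/4}$. At a vertex, the phases form a Hermitian circulant matrix $U$ indexed by the four directions:

$$(Ug)_d=g_d+\zeta\,g_{\mathrm{left}(d)}+\bar\zeta\,g_{\mathrm{right}(d)} .$$

Its eigenvalues are $1\pm\sqrt2$, so its norm is $1/t_c$. Moving along edges is a partial permutation of the pairs (vertex, direction) and has norm at most 1. The coefficient of $t^k$ in $\Gamma$ therefore has modulus at most $t_c^{-k-1}$.

**Relation to spins.** We claim that, for $t<t_c$,

$$\Gamma(e,e')=e^{iW/2}\langle\sigma_u\sigma_v\rangle_G,\tag{12}$$

where $W$ is the angle turned by any self-avoiding path from $e$ to $e'$.

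We use the Kac–Ward formula [18]. For a finite graph drawn in the plane with edge weights $x_f$, it states that

$$\det(1-T)=\Big(\sum_{\text{even subgraphs }H}\ \prod_{f\in H}x_f\Big)^2 .$$

Here $T$ is indexed by directed edges. Its entry is $x_fe^{i\theta(f,f')/2}$ if $f'$ follows $f$ without reversing it, and zero otherwise, where $\theta(f,f')$ is the angle turned between their midpoints. Curved edges and loops are handled by subdivision.

To draw $G$ in the plane, thicken each region by $1/2$ and draw the stubs as short segments. The open rectangles, joined in a tree along open boundary segments, form a simply connected Riemann surface with a bounded holomorphic local coordinate. Let $\psi$ map it conformally onto a disc.

Every stub can be prolonged to the boundary without meeting $G$, so its image lies in the outer face. Since $\arg\psi'$ has a continuous branch, $\psi$ changes the turning of all walks from $e$ to $e'$ by the same amount.

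Join the two stubs in the outer face by a new edge of weight $x$, and give all other edges weight $t$. By the high-temperature expansion, the right side of the formula is proportional to $(1+x\langle\sigma_u\sigma_v\rangle_G)^2$.

Take logarithms for small $t$ and compare the coefficients of $x$. On the left, the coefficient is minus the sum over the closed walks that use the new edge once. Each has phase $\pm1$, the same in both orientations. Thus

$$\langle\sigma_u\sigma_v\rangle_G=-e^{i\alpha/2}\,\Gamma(e,e')$$

for a fixed angle $\alpha$, which accounts for $\psi$ and the new edge. A self-avoiding path closes to a simple curve, so $\alpha+W=\pm2\pi$. This proves (12) for small $t$, and analytic continuation gives it for all $t<t_c$.

Summing the coefficient bound over $k\ge d$ now proves (4).

**The sum rule.** Define

$$\big(g_{\mathrm N},g_{\mathrm W},g_{\mathrm S},g_{\mathrm E}\big)(v)=\lambda^{y(v)}\,(1,\ \bar\zeta\kappa,\ 0,\ \zeta\kappa).$$

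Then

$$(Ug)(v)=\lambda^{y(v)}\big(1+2\kappa,\ \bar\zeta(1+\kappa),\ 0,\ \zeta(1+\kappa)\big).$$

We have $t(1+\kappa)=\kappa$ and $t\lambda(1+2\kappa)=1$. Hence $g_d(v)=t\,(Ug)_d(v')$ whenever an edge leads from $v$ to $v'$ in direction $d$.

Start from $(Ug)_{\mathrm N}(o)=1+2\kappa$ and substitute this relation repeatedly, stopping at stubs. For $t<1/3$ the remainder tends to zero. Writing $e_0$ for the south stub of $o$, we get

$$1+2\kappa=\sum_{e=(v,d)\ne e_0}\Gamma(e_0,e)\,g_d(v).$$

The term $e=e_0$ is absent because $g_{\mathrm S}=0$. Now insert (12) and use $e^{iW_e/2}g_d(v)=w(W_e)\lambda^{y(v)}$. This gives (5) for small $t$. Both sides are rational in $t$, so (5) holds for all $t\in(0,1)$. ∎

## Appendix B: Proofs of Lemmas 3 and 4

Lattice distances are taken in the maximum norm, and integer parts are omitted. The *half-box* of radius $\rho$ is $[-\rho,\rho]\times[0,\rho]$, or a rotated and translated copy. Its *centre* is the origin, and its *outer sides* are the three sides that do not contain the centre.

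We use two published estimates for the random-cluster measure.

* **Crossings** [19, Theorem 1.3]. Consider a rectangle with a side of length $r$ and aspect ratio at most $R$, and suppose that $|p-p_c|\le R/r$. Under any boundary condition, it has an open crossing in a prescribed direction with probability at least $c(R)>0$.
* **Boundary arm** [20, Section 5]. At $\beta_c$, wire the outer sides of a half-box of radius $\rho$ and leave the fourth side free. The centre is joined to the outer sides with probability at most $A(1+\rho)^{-1/2}$.

We draw three consequences.

**(a) Removing an endpoint.** Let $\beta\le\beta_c$. Suppose that a subgraph $B$ of $G$ is part of a half-box of radius $\rho$ centred at $u$, and is attached to the rest of $G$ only along the outer sides. Condition on the edges outside $B$ and compare with the wired half-box. For $x\notin B$, this gives

$$\mathbb P_G(x\leftrightarrow u)\le A(1+\rho)^{-1/2}\,\mathbb P_G(x\leftrightarrow B).\tag{13}$$

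**(b) Adding an endpoint.** In a free half-box of radius $\rho$, with $\beta\in\mathcal I(\rho)$,

$$\mathbb P(\text{the centre is joined to distance }\rho/2)\ge c\rho^{-1/2}.\tag{14}$$

Indeed, $\lambda^\rho\le A$. So (5) shows that the correlations of the centre with the $O(\rho)$ vertices of the outer sides sum to at least $c$. Apply (13), with radius $\rho/2$, at each of these vertices.

**(c) Nets.** Let $r\ge400$ and $\beta\in\mathcal I(r)$, and take a rectangle with sides between $r$ and $Rr$. Cut it into horizontal strips of widths between $r/100$ and $r/50$, and likewise into vertical strips. It *has a net* if every strip has an open lengthwise crossing. By the crossing estimate and FKG, this has probability at least $c(R)$.

Call a path *long* if its diameter is at least $r/20$. The crossings of a net belong to one cluster. This cluster meets every long path in the rectangle, since such a path traverses some strip.

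*Proof of Lemma 3.* If $b<400$, all relevant side lengths and distances are bounded in terms of $L$ and $M$. Both claims then follow from Griffiths' inequality in the form

$$\langle\sigma_o\sigma_v\rangle_G\ge\langle\sigma_o\sigma_u\rangle_G\;t^{d_G(u,u')}\,\langle\sigma_{u'}\sigma_v\rangle_G .$$

Assume that $b\ge400$, and use (c) with $r=b$. Constants may now depend on $L$ and $M$. A *patch* is a cell or the union of two adjacent cells. Let $\mathcal A$ be the event that the cluster of $o$ in $G_1$ contains a long path in a patch whose cells are within distance 7 of the cell of $I$.

Take $u\in I$ at distance $d$ from the nearer end of $I$. Let $B$ be the half-box at $u$ of radius $\min(d,b/10)$, which lies in the cell of $I$. We check that $o\leftrightarrow B$ implies $\mathcal A$.

Follow an open path from $B$ towards $o$. Let $z$ be its first vertex farther than $b/10$ from every corner of its cell. Before $z$, the path stays near a single corner. At most seven cells follow one another around a corner, because a self-avoiding walk of regions takes at most three steps around it. So the cell of $z$ is within distance 6 of the cell of $I$.

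The vertex $z$ is within $b/20$ of at most one side of its cell. It is farther than $b/4$ from $o$, since it lies in $B$ or just outside a corner neighbourhood. The path therefore moves a distance $b/20$ from $z$ within one patch, as required.

Summing (13) over $u\in I$ gives

$$S_{G_1}(I)\le A\sqrt b\ \mathbb P_{G_1}(\mathcal A).\tag{15}$$

Let $\mathcal N$ be the event that every patch of $G$ within distance $L+7$ of the cell of $I$ has a net. There are boundedly many such patches, so $\mathbb P_G(\mathcal N)\ge c$. The net of a patch contains a long path in each of its cells. Nets of patches that share a cell therefore meet, and all these nets belong to one cluster.

For (i), take $v$ in the middle third of $I'$. By (14), with probability at least $cb^{-1/2}$ a long open path starts at $v$ inside its cell. Together with $\mathcal A$ and $\mathcal N$, this joins $v$ to $o$. By FKG,

$$\langle\sigma_o\sigma_v\rangle_G\ge cb^{-1/2}\,\mathbb P_{G_1}(\mathcal A).$$

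Sum over $v$ and use (15).

For (ii), let $\mathcal A'$ be the event that the cluster of $v$ in $G_2$ contains a long path in the cell of $o'$. The vertex $v$ lies outside the half-box of radius $b/5$ at $o'$. So (13), with radius $b/10$, gives

$$\langle\sigma_{o'}\sigma_v\rangle_{G_2}\le Ab^{-1/2}\,\mathbb P_{G_2}(\mathcal A').$$

On $\mathcal A\cap\mathcal N\cap\mathcal A'$, the vertices $o$ and $v$ are connected. FKG and (15) complete the proof, since the powers of $b$ cancel. ∎

*Proof of Lemma 4.* Use (c) at scale $r$. Let $\mathcal A$ be the event that the cluster of $o$ contains a long path in $Q$.

Let $v$ lie on the top side or the opposite vertical side. The part of $Q$ within $r/5$ of $v$ does not contain $o$, and none of its vertices has an edge leaving $Q$. Hence (13), with radius $r/10$, gives $\langle\sigma_o\sigma_v\rangle_G\le Ar^{-1/2}\,\mathbb P_G(\mathcal A)$. The first sum in the lemma is therefore at most $A\sqrt r\,\mathbb P_G(\mathcal A)$.

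Now let $v$ lie in the lower half of the $r$ specified vertices. The half-box of radius $r/4$ at $v$ lies in $Q$. Combining (14), a net in $Q$ and $\mathcal A$ by FKG gives $\langle\sigma_o\sigma_v\rangle_G\ge cr^{-1/2}\,\mathbb P_G(\mathcal A)$. So the second sum is at least $c\sqrt r\,\mathbb P_G(\mathcal A)$. ∎
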